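\documentclass[conference]{IEEEtran}
\usepackage{mathtools,amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Cost of Lossless Quantization in Federated Learning: A Trichotomy for the Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private Federated Learning (FL), clients clip their updates, add Gaussian noise, and quantize the result for transmission. Known quantizers either change the distribution of the noisy update or weaken the privacy guarantee against the server. This paper determines when both losses can be avoided, and at what communication cost. We call a quantizer lossless if the decoded update has exactly the prescribed Gaussian law and the server's whole view, shared randomness included, has exactly the privacy curve of the unquantized mechanism. In particular, its R\'enyi Differential Privacy (RDP) budget is unchanged at every order. Let $d$ be the dimension and $R$ the clipping radius divided by the noise standard deviation. When neighboring datasets differ by replacing a client, the optimal cost is $\frac d2\log(1+R^2/d)+O(\log(2+R))$ nats. Up to the last term, this is the cost with no privacy requirement, and for fixed $R$ it is bounded in $d$. When they differ only by removing a client, the optimal cost is $\Theta(d+d\log(1+R^2/d))$. For sample-level privacy and $d\ge2$, no lossless quantizer exists. Thus, at a fixed privacy level, three standard neighboring relations require $\Theta(1)$, $\Theta(d)$, and infinitely many bits.
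\end{abstract}

\section{Introduction}\label{sec:intro}

Federated Learning (FL) trains a model on data that remain with their owners \cite{fedavg}. Model updates can reveal those data, so they are usually protected by Differential Privacy (DP) through clipping and Gaussian noise \cite{dpfedavg}. This mechanism is unbiased, its noise stays Gaussian under aggregation, and its budget over many rounds is tracked exactly by R\'enyi DP (RDP) \cite{rdp} or Gaussian DP \cite{gdp}. Its output, however, is a real vector, while a client can only upload bits.

One line of work meets the bit constraint by changing the output distribution. This includes discrete noise \cite{cpsgd,ddg}, coordinate subsampling \cite{csgm}, rounding after the noise \cite{kang,dithered}, and approximate simulation of a mechanism \cite{ft,shah}. Kang \emph{et al.} \cite{kang}, whose study is our starting point, asked how quantization affects the RDP of the Gaussian mechanism. They found that a coarser scalar quantizer gives a smaller budget, and their experiments show that it also gives a less accurate model. This leaves open what quantization does to privacy when the accuracy is held fixed.

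A second line of work holds the output distribution fixed by using randomness shared with the server. Dithering reproduces Gaussian noise exactly \cite{hegazy,hasircioglu}, but the noise gives no protection against a party who sees both the message and the dither. The closest result to ours is the Poisson private representation (PPR) of Liu \emph{et al.} \cite{ppr}, which also underlies the recent compressor in \cite{dipp}. PPR simulates any mechanism exactly at nearly the optimal rate. Against the server, it turns $(\epsilon,\delta)$-DP into $(2\lambda\epsilon,2\delta)$-DP for a parameter $\lambda>1$. A refined bound \cite[Thm.~4.8]{ppr} gives $(\lambda\epsilon+\tilde\epsilon,2\delta+2\tilde\delta)$-DP, with a length bound whose overhead is of order $\log(1/\tilde\delta)/(\tilde\delta\tilde\epsilon^2)$. Some loss may seem inevitable, because the server sees more than the decoded vector and the post-processing theorem no longer protects the client.

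In this paper, we show that under the client-level privacy considered in \cite{kang}, the loss can be exactly zero. Our quantizer has the same output law and the same worst-case privacy curve as the Gaussian mechanism. Its length is within a dimension-free logarithmic term of the lower bound for simulation without privacy. To our knowledge, no earlier quantizer preserves both the law and the curve at any finite rate. We then show that the neighboring relation is decisive. If the budget is calibrated only to the removal of a client, zero loss is still possible but takes a number of bits linear in the dimension. If it is calibrated to a single sample, zero loss is impossible.

The construction starts from the Poisson functional representation \cite{sfrl} and, like PPR, selects a candidate at random. It adds two ingredients. First, the client selects the output only up to sign and then sends a noisy sign, much as in the hemisphere mechanism of \cite{djw}. This is lossless for antipodal inputs, which are the worst pairs for the Gaussian mechanism. Second, a rank-based selection rule keeps the extra leakage for every other pair within the slack left by the parallelogram law.

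\section{System Model and Preliminary}\label{sec:model}

This section defines the quantizers and the privacy notions that we use. Logarithms are natural and lengths are in nats. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only. We write $\gamma$ and $\varphi$ for the standard Gaussian law and density in any dimension, and $t_\pm=\max\{\pm t,0\}$.

\subsection{Federated Learning with Exact Quantization}

In each round of private FedAvg, a client clips its update to norm $C$, and the server should receive that update plus $N(0,\sigma^2I_d)$ noise. After dividing by $\sigma$, the update is a point $x\in\R^d$ with $\|x\|\le R\triangleq C/\sigma$, and the target law is $N(x,I_d)$. In the notation of \cite{kang}, $R=C_q/(2\sigma)$. Put
\begin{equation}
\cI\triangleq\frac d2\log\Big(1+\frac{R^2}{d}\Big)\le\frac{R^2}{2}.
\end{equation}

\begin{definition}[Exact quantizer]
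A quantizer consists of a shared random seed $S$ independent of the input, a randomized encoder $(x,S)\mapsto M$, and a decoder $(S,M)\mapsto Y$. The message $M$ is a nonempty word of a binary prefix-free code, which may depend on $S$. The quantizer is \emph{exact} if $Y\sim N(x,I_d)$ whenever $\|x\|\le R$. Its \emph{cost} is the supremum over $x$ of the expected length of $M$. The server's \emph{view} $V_x$ is the law of $(S,M)$.
\end{definition}

Any randomness of the decoder can be included in $S$, so we take the decoder to be deterministic.

\subsection{R\'enyi and Gaussian Differential Privacy}

For $\alpha>1$ and $\epsilon\ge0$, let
\begin{align*}
D_\alpha(P\|P')&=\tfrac1{\alpha-1}\log\E_{P'}(dP/dP')^\alpha,\\
\delta_\epsilon(P\|P')&=\sup\nolimits_E\{P(E)-e^\epsilon P'(E)\},
\end{align*}
with $D_\alpha=\infty$ unless $P\ll P'$. A quantizer is $(\alpha,\epsilon)$-RDP if $D_\alpha(V_x\|V_{x'})\le\epsilon$ for all neighboring $x,x'$. The following stronger notion is Gaussian DP, stated for a single pair.

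\begin{definition}[$\mu$-closeness]
Laws $P,P'$ are \emph{$\mu$-close} if, for all $\epsilon\ge0$, both $\delta_\epsilon(P\|P')$ and $\delta_\epsilon(P'\|P)$ are at most $\delta_\epsilon(N(\mu,1)\|N(0,1))$.
\end{definition}

\begin{lemma}[\cite{gdp}]\label{lem:gdp}
Closeness is preserved by post-processing, and a $\mu$-close pair has $D_\alpha\le\alpha\mu^2/2$ for all $\alpha>1$. If two laws of $(A_1,A_2)$ have $\mu_1$-close marginals of $A_1$, and $\mu_2$-close conditional laws of $A_2$ for every value of $A_1$, then they are $(\mu_1^2+\mu_2^2)^{1/2}$-close.
\end{lemma}

We consider three neighboring relations on the ball of radius $R$, each with its $\ell_2$-sensitivity $\Delta$.
\begin{itemize}
\item \emph{Replacement:} all pairs are neighbors, and $\Delta=2R$. This is the setting of \cite{kang}, where a client's data may be either replaced or removed.
\item \emph{Removal:} the neighbors are the pairs $\{x,0\}$, where $0$ is the update of a client without data, and $\Delta=R$.
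\item \emph{Sample-level:} the neighbors are the pairs with $\|x-x'\|\le\Delta$, for a given $0<\Delta<2R$.
\end{itemize}
The Gaussian mechanism makes neighbors $\Delta$-close, and its RDP budget is exactly $\alpha\Delta^2/2$. No exact quantizer can do better, since $Y$ is a function of the view.

\begin{definition}[Lossless quantizer]
An exact quantizer is \emph{lossless} for a neighboring relation if $V_x$ and $V_{x'}$ are $\Delta$-close for all neighbors $x,x'$.
\end{definition}

\section{Algorithm and Theoretical Analysis}\label{sec:theory}

\subsection{FedAvg with Antipodal Poisson Quantization}

Let $K$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq:param}
\eta=\frac1K,\quad N=\big\lceil16K^5(1+R)^4\big\rceil^2,\quad\zeta=\frac1{\sqrt N}.
\end{equation}
Given scores $h_1>h_2>\cdots$, the \emph{selection rule} chooses rank $i$ with probability $p_i=w_i/\sum_mw_m$, where
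\begin{equation}\label{eq:rule}
\log w_i=\zeta h_i-\frac{1+\eta}{N}\sum_{j=1}^N(h_j-h_i)_+ .
\end{equation}
The rule is well defined if $\sum_ie^{(1+\eta)h_i}<\infty$. It is designed so that no single competitor has much influence on $p_i$, and so that the influence of all competitors fades as $p_i\to1$.

Let $n=d+1$ and $\ell(u)=\log\cosh u-R^2/2$. Alg.~\ref{alg:main} takes the place of the noise and quantization steps of FedAvg. It uses a fresh seed for each client and round.

\begin{algorithm}[t]
\caption{Antipodal Poisson Quantization}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} clipped update $x\in\R^d$ with $\|x\|\le R$.
\STATE \textbf{Seed:} a Poisson process $\Pi=\{(U_j,Z_j)\}$ on $(0,\infty)\times\R^n$ with intensity $dt\,\gamma(dz)$.
\STATE Lift $x$ to $v=(x,\sqrt{R^2-\|x\|^2})$, so that $\|v\|=R$.
\STATE Give the point $(U_j,Z_j)$ the score $\ell(\ip v{Z_j})-\log U_j$.
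\STATE Select a point $(U,Z)$ by the rule \eqref{eq:rule}.
\STATE Draw $\varsigma\in\{\pm1\}$ with probability $e^{\varsigma\ip vZ}/(2\cosh\ip vZ)$.
\STATE Order the points by increasing $U_j\varphi(Z_j)/q(Z_j)$, where $q$ is the density of $N(0,(1+R^2/n)I_n)$. Let $J$ be the position of $(U,Z)$.
\STATE Upload $\varsigma$ and the Elias delta code of $J$.
\STATE The server outputs the first $d$ coordinates of $\tilde Y=\varsigma Z$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Our main result is the following trichotomy.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $R>0$.
\begin{enumerate}
\item[(a)] For replacement, Alg.~\ref{alg:main} is lossless and has cost at most $\cI+O(\log(2+R))$. Every exact quantizer, private or not, has cost at least $\cI-O(\log(2+R))$.
\item[(b)] For removal, the optimal cost of a lossless quantizer is $\Theta(d+\cI)$.
\item[(c)] For sample-level privacy and $d\ge2$, no lossless quantizer exists, even with infinite cost.
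\end{enumerate}
The lower bound in (b) and the impossibility in (c) hold for every exact quantizer that is $(\alpha,\alpha\Delta^2/2)$-RDP at one order $\alpha\in(1,\infty)$.
\end{theorem}

Part (a) and the composition of RDP \cite{rdp} give the consequence for training.

\begin{corollary}
Run $T$ rounds of FedAvg with Alg.~\ref{alg:main} and public aggregation weights. The sequence of global models has the same law as with unquantized Gaussian noise. The record of all seeds and messages is $(\alpha,2\alpha TR^2)$-RDP at the client level for every $\alpha>1$. Each upload takes at most $R^2/2+O(\log(2+R))$ nats on average, whatever the model size.
\end{corollary}

We prove (a) here, and (b) and (c) in Section~\ref{sec:other}. The first step is a deterministic bound on the selection rule.

\begin{lemma}\label{lem:grad}
Fix a rank $i$, and let $\theta=\partial\log p_i/\partial h_i$. Then $0\le\theta\le1+2\eta$ and
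\begin{equation}
\Big(\sum_{j\ne i}\Big(\frac{\partial\log p_i}{\partial h_j}\Big)^2\Big)^{1/2}\le5\min\{\theta,\zeta\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=1+\eta\le1.1$, and let $e_j$ be the coordinate vectors. Put $g_m=\frac\lambda N\sum_{j\le\min\{m-1,N\}}(e_m-e_j)$ and $\bar g=\sum_mp_mg_m$. Then
\[
\nabla\log p_i=\zeta(e_i-p)+g_i-\bar g ,
\]
where
\[
\bar g_j=\frac\lambda N\Big(p_j\min\{j-1,N\}-\one_{\{j\le N\}}\sum_{m>j}p_m\Big).
\]
The $i$th coordinate of $g_i-\bar g$ lies in $[0,\lambda]$. Hence $\zeta(1-p_i)\le\theta\le\zeta+\lambda\le1+2\eta$.

The $p_j$ decrease, so $(j-1)p_j\le1-p_1$, which gives $\|\bar g\|_\infty\le\lambda(1-p_1)/N$. Since $g_1=0$, we also have $\|\bar g\|_1\le2\lambda(1-p_1)$. Thus $\|\bar g\|_2\le\sqrt2\lambda\zeta(1-p_i)$.

With its $i$th coordinate deleted, $g_i$ has norm at most $\lambda\zeta\one_{\{i\ge2\}}$. This is at most $2\lambda\zeta(1-p_i)$, because $p_i\le1/2$ for $i\ge2$. With the same coordinate deleted, $\zeta p$ has norm at most $\zeta(1-p_i)$. The three bounds add up to at most $5\zeta(1-p_i)$.
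\end{proof}

Next we compute the law of the view, using the mapping, marking and Mecke theorems for Poisson processes \cite{lp}. Let $\Pi^\circ$ be $\Pi$ without the selected point, and let $W=(U,\Pi^\circ)$. The view is a function of $(\varsigma,\tilde Y,W)$.

Write $\cH_v(\Pi^\circ)$ for the set of scores of $\Pi^\circ$ under $v$. Write $\pi(h\,|\,\cH)$ for the probability that the rule selects a score $h$ when the other scores form the set $\cH$. For $u\in\R$ and $\|v\|=R$, define
\begin{equation}\label{eq:f}
f_{u,v}(t,\Pi^\circ)=e^{-\ell(u)}\,\pi\big(\ell(u)-\log t\,\big|\,\cH_v(\Pi^\circ)\big).
\end{equation}
Since $\ell$ is even, $f_{u,v}$ is even in $u$ and in $v$.

\begin{lemma}\label{lem:view}
Let $\mathbb P$ be the law of $\Pi$. Each $f_{u,v}$ is a probability density with respect to $dt\otimes\mathbb P$. In Alg.~\ref{alg:main}, the sign $\varsigma$ is uniform and independent of $(\tilde Y,W)$, and $\tilde Y\sim N(v,I_n)$. Given $\tilde Y=y$, the variable $W$ has density $f_{\ip vy,v}$.
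\end{lemma}

\begin{proof}
We have $\int e^{\ell(\ip vz)}\gamma(dz)=1$. Hence, for every $v$, the numbers $U_je^{-\ell(\ip v{Z_j})}$ form a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. The scores are $h_i=-\log\Gamma_i$, so the rule is almost surely well defined. Mecke's formula gives
\[
1=\E\sum_ip_i=\int_0^\infty\E\,\pi\big(-\log g\,\big|\,\cH_v(\Pi)\big)\,dg .
\]
The substitution $t=e^{\ell(u)}g$ proves the first claim.

By Mecke's formula again, $(Z,W)$ has density $e^{\ell(\ip vz)}f_{\ip vz,v}$ with respect to $\gamma\otimes dt\otimes\mathbb P$. Multiply by the probability of $\varsigma$ and substitute $y=\varsigma z$. For either sign, the result is $\frac12e^{\ip vy-R^2/2}f_{\ip vy,v}$.
\end{proof}

In particular, the quantizer is exact. To study its privacy, fix two lifted inputs $v,v'$ and write
\begin{equation}\label{eq:ab}
v=b+a,\qquad v'=b-a,\qquad\beta=\|b\|.
\end{equation}
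Then $a\perp b$ and $\|a\|^2+\beta^2=R^2$. The two laws of $\tilde Y$ are $2\|a\|$-close, so Lemma~\ref{lem:gdp} leaves a budget of $2\beta$ for $W$. To bound what $W$ reveals, we join its two conditional laws by a path.

\begin{lemma}\label{lem:path}
Let $\beta>0$, $y\in\R^n$ and $B=\ip by/\beta$. There is a path of laws $(P_\tau)_{0\le\tau\le2\beta}$ whose endpoints are the laws of $W$ given $\tilde Y=y$ under $v'$ and under $v$, with the following property. For every event $E$, the function $p(\tau)=P_\tau(E)$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:pdot}
\dot p=\E_\tau[(FB+\kappa G)\one_E].
\end{equation}
Here $G\sim N(0,1)$ is independent of $(F,\kappa)$, and
\begin{equation}\label{eq:cond}
\begin{gathered}
|F|\le1,\qquad\E_\tau F=0,\qquad\E_\tau|F|\le4\eta,\\
0\le\kappa\le8\min\{1-|F|,\zeta\}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By evenness, we may replace $v'$ by $-v'=a-b$, which is at distance $2\beta$ from $v$. Let $v_\tau$ move from $a-b$ to $a+b$ at constant speed along a shortest great-circle arc. Then $\dot v_\tau\perp v_\tau$ and $\|\dot v_\tau\|\le\pi/2$. Put $u_\tau=\ip{a-b}y+\tau B$, and let $P_\tau$ have density $f_{u_\tau,v_\tau}$.

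Almost surely, $\sum_jU_j^{-1-\eta}e^{2R\|Z_j\|}(1+\|Z_j\|)<\infty$. So only finitely many points enter the top $N$ along the path, and the weights and their Lipschitz constants are summable uniformly in $\tau$. Hence $\log f_{u_\tau,v_\tau}$ is Lipschitz in $\tau$. Ties have probability zero at each $\tau$, and away from ties the derivative is
\begin{equation}\label{eq:score}
(\theta-1)\tanh(u_\tau)B+\sum_jc_j\tanh(\ip{v_\tau}{Z_j})\ip{\dot v_\tau}{Z_j}.
\end{equation}
The sum is over $\Pi^\circ$, and $\theta$ and the $c_j$ are the partial derivatives in Lemma~\ref{lem:grad}.

The density and these partial derivatives depend on the $Z_j$ only through $\ip{v_\tau}{Z_j}$. Under $P_\tau$, the variables $\ip{\dot v_\tau}{Z_j}$ are therefore i.i.d.\ $N(0,\|\dot v_\tau\|^2)$ and independent of all the coefficients in \eqref{eq:score}. So \eqref{eq:score} equals $FB+\kappa G$, where $F=(\theta-1)\tanh u_\tau$ and $0\le\kappa\le\frac{5\pi}2\min\{\theta,\zeta\}$.

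If $\theta\le1$, then $1-|F|\ge\theta$. Otherwise $1-|F|\ge1-2\eta\ge\zeta$. This gives the bound on $\kappa$. The total mass of \eqref{eq:f} is one for any real value in place of $\ell(u)$, and differentiating in this value gives $\E_\tau(\theta-1)=0$. Hence $\E_\tau F=0$ and $\E_\tau|F|\le2\E_\tau(\theta-1)_+\le4\eta$. Finally, $\E_\tau|FB+\kappa G|\le|B|+1$, so Fubini's theorem gives \eqref{eq:pdot}.
\end{proof}

The next lemma is the key estimate. On average over $y$, the endpoints of the path are no easier to distinguish than two unit-variance Gaussians at distance $2\beta$. No constant factor may be lost here.

\begin{lemma}\label{lem:compare}
Let $y$ be random, with $B\sim N(\beta,1)$. For every $\epsilon\ge0$, both $\E\,\delta_\epsilon(P_{2\beta}\|P_0)$ and $\E\,\delta_\epsilon(P_0\|P_{2\beta})$ are at most
\[
\delta^*\triangleq\delta_\epsilon\big(N(2\beta,1)\|N(0,1)\big)=\E(1-e^{\epsilon-2\beta B})_+ .
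\]
\end{lemma}

\begin{proof}
Conditions \eqref{eq:pdot} and \eqref{eq:cond} are preserved when the path is reversed, so it suffices to treat $\delta=\delta_\epsilon(P_{2\beta}\|P_0)$. Write $\epsilon=2\beta s$, and set
\begin{gather*}
D=|B|-s,\qquad H=1+R+s,\qquad\xi=\frac1{KH^3},\\
\chi=\one_{\{D>-\xi\}},\qquad\varphi_*=\varphi(s-\beta).
\end{gather*}
On $[-s,\infty)$, the density of $D$ lies between one and two times
\begin{equation}\label{eq:dens}
\varphi_*\,e^{(\beta-s)D-D^2/2}.
\end{equation}

\emph{Step 1: a pointwise bound.} Let $\Lambda=s+\max\{\xi,-D\}/(2\zeta)$. We claim that
\begin{equation}\label{eq:point}
|FB+\kappa G|\le s+|F|D_++\xi\chi+\zeta(8|G|-\Lambda)_+ .
\end{equation}
Indeed, for all $r,k\ge0$, \eqref{eq:cond} gives
\begin{align*}
|F|r+\kappa|G|&\le r+\zeta(8|G|-r)_+\\
&\le r+k+\zeta(8|G|-r-k/\zeta)_+ .
\end{align*}
If $\chi=1$, use $|B|\le s+D_+$ and take $(r,k)=(s,\xi)$. If $\chi=0$, take $(r,k)=(|B|,-D)$. In both cases $r+k/\zeta\ge\Lambda$, which proves \eqref{eq:point}.

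\emph{Step 2: the last term is negligible.} Its mean over $G$ is
\[
\psi=\zeta\,\E_G(8|G|-\Lambda)_+\le e^{-\Lambda^2/128}.
\]
Let $c=s+D_++\xi\chi$. We show that
\begin{equation}\label{eq:err}
\E[\psi e^{2\beta c}]\le\xi\varphi_* .
\end{equation}
First, $\Lambda\ge\Lambda_0\triangleq\max\{s,K(1+R)\}$. This is clear if $s\ge K(1+R)$. Otherwise $H\le2K(1+R)$, and \eqref{eq:param} gives $\xi/(2\zeta)\ge K(1+R)$. Also $sD_-\le\zeta\Lambda^2$. Using $\beta\le R$ and $3RD_+\le9R^2+D^2/4$, we obtain
\begin{align*}
2\beta c&+(\beta-s)D-D^2/2\\
&\le2R(s+1)+9R^2+sD_--D^2/4\\
&\le(11/K+\zeta)\Lambda^2-D^2/4 .
\end{align*}
For large $K$, \eqref{eq:dens} now bounds the left side of \eqref{eq:err} by $8\varphi_*e^{-\Lambda_0^2/200}$. Since $K\le\Lambda_0$ and $H\le2\Lambda_0$, we have $\xi\ge1/(8\Lambda_0^4)$. So \eqref{eq:err} holds for large $K$.

\emph{Step 3: the case $\beta(1+s)<1$.} By \eqref{eq:pdot} and \eqref{eq:point}, we have $\dot p\le sp+4\eta D_++\xi\chi+\psi$. Since $2\beta s<2$, integrating over $[0,2\beta]$ gives
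\[
\delta\le2e^2\beta\,(4\eta D_++\xi\chi+\psi).
\]
As $\beta<1$, the function \eqref{eq:dens} is at most $e^2\varphi_*e^{-(1+s)D}$ for $D\ge0$. On $(-\xi,0)$ it is at most $e\varphi_*$. Thus $\E D_+=O(\varphi_*/(1+s)^2)$ and $\E\chi=O(\varphi_*)$. With \eqref{eq:err}, this yields
\[
\E\delta=O\Big(\frac{\beta\varphi_*}{K(1+s)^2}\Big),
\]
where the implied constant does not depend on $K$. On the other hand, restricting to $0\le B-s\le1/(1+s)$ gives
\[
\delta^*\ge e^{-3/2}\varphi_*\int_0^{1/(1+s)}\frac{\beta r}2\,dr=\frac{e^{-3/2}\beta\varphi_*}{4(1+s)^2}.
\]
Hence $\E\delta\le\delta^*$ for large $K$.

\emph{Step 4: the case $\beta(1+s)\ge1$.} The variable $FB+\kappa G$ has mean zero under $P_\tau$. Applying \eqref{eq:point} on $E$ and on its complement therefore gives
\[
\dot p\le c\min\{p,1-p\}+\psi .
\]
The nonconstant solutions of $\dot p=c\min\{p,1-p\}$ in $[0,1]$ are $\mathcal L(z+c\tau)$, where $\mathcal L$ is the standard Laplace distribution function. Since $c\ge s$,
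\[
\sup_z\{\mathcal L(z+2\beta c)-e^{2\beta s}\mathcal L(z)\}=1-e^{-\beta(c-s)},
\]
with the supremum attained at $z=-\beta(c+s)$. By Gr\"onwall's inequality, the term $\psi$ adds at most $2\beta\psi e^{2\beta c}$ to $p(2\beta)$. Writing $\omega=e^{-\beta D_+}$, we get
\[
\delta\le1-\omega+\beta\xi\,\omega\chi+2\beta\psi e^{2\beta c}.
\]
For $D\ge0$, the product of $\omega$ and \eqref{eq:dens} is $\varphi_*e^{-sD-D^2/2}$. Hence $\E[\omega\chi]\le(\sqrt{2\pi}+2e\xi)\varphi_*\le4\varphi_*$, and \eqref{eq:err} gives
\begin{equation}\label{eq:laplace}
\E\delta\le\E(1-\omega)+\frac{6\beta\varphi_*}{KH^3}.
\end{equation}
Given $|B|$, the sign of $B$ is positive with probability $1/(1+e^{-2\beta|B|})$. So $\delta^*=\E[(1-\omega^2)/(1+e^{-2\beta|B|})]$, and
\begin{align*}
&\delta^*-\E(1-\omega)=\E\,\frac{(1-\omega)(\omega-e^{-2\beta|B|})}{1+e^{-2\beta|B|}}\\
&\quad\ge\frac{\varphi_*}2\int_0^\infty e^{-sr-r^2/2}(1-e^{-\beta r})(1-e^{-\beta(r+2s)})\,dr .
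\end{align*}
For $r\in[\frac1{2H},\frac1H]$, the three factors are at least $e^{-3/2}$, $\frac\beta{4H}$ and $\frac1{4H}$. The last of these bounds uses $\beta(1+s)\ge1$. The difference is thus at least $\beta\varphi_*/(300H^3)$, which exceeds the last term of \eqref{eq:laplace} for large $K$.
\end{proof}

The converse for part (a) is the usual information bound, adapted to a hard constraint on the norm.

\begin{lemma}\label{lem:cap}
Every exact quantizer has cost at least $\cI-\log\min\{\sqrt d,1+R\}-O(1)$.
\end{lemma}

\begin{proof}
For a random input $X$, the cost is at least $H(M|S)\ge I(X;S,M)\ge I(X;Y)$. Let $\rho=R^2/d$ and $w=1+1/\rho$. Draw $X$ from $N(0,\rho I_d)$ conditioned on the event $E=\{d-w\le\|X\|^2/\rho\le d\}$, and put $Q=N(0,(1+\rho)I_d)$. On $E$,
\[
D_{KL}(N(X,I_d)\|Q)=\cI+\frac{\|X\|^2-R^2}{2(1+\rho)}\ge\cI-\frac12 .
\]
The law $P_Y$ is at most $Q/\Pr(E)$, so $D_{KL}(P_Y\|Q)\le-\log\Pr(E)$. Therefore $I(X;Y)\ge\cI-\frac12+\log\Pr(E)$.

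By Stirling's formula, the $\chi^2_d$ density is $\Omega(1/\sqrt d)$ on $[d-\sqrt d/2,d]$. So $\Pr(E)=\Omega(\min\{1,w/\sqrt d\})$. The claim follows from $w/\sqrt d\ge\max\{1/\sqrt d,2/R\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lemma~\ref{lem:view} gives exactness, and Lemma~\ref{lem:cap} gives the lower bound.

For privacy, split $\tilde Y$ into its projection onto the span of $a$ and the orthogonal part $Y^\perp$. The two laws of the projection are $2\|a\|$-close. Condition on the projection. Then $Y^\perp$ has the same law under $v$ and $v'$, namely a standard Gaussian on $a^\perp$ shifted by $b$. If $\beta>0$, then $B\sim N(\beta,1)$, and Lemma~\ref{lem:compare} shows that the conditional laws of $(Y^\perp,W)$ are $2\beta$-close. If $\beta=0$, these laws coincide by evenness. By Lemma~\ref{lem:gdp}, the views are $\mu$-close with
\[
\mu^2=4\|a\|^2+4\beta^2=(2R)^2 .
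\]

For the cost, let $i^*$ be the rank of the selected score. For $i>N$, we have $p_i\le w_i/w_1\le(\Gamma_N/\Gamma_i)^{1+\eta}$. The beta variable $\Gamma_N/\Gamma_i$ has second moment $\frac{N(N+1)}{i(i+1)}$. Hence $\Pr(i^*=i)\le(2N/i)^{1+\eta}$. Since $\eta$ is an absolute constant, $\E\log i^*=O(\log N)=O(\log(2+R))$.

The numbers ordered in line 7 form another unit-rate Poisson process $\Gamma'_1<\Gamma'_2<\cdots$. Moreover, $\Gamma'_J=\Gamma_{i^*}\bar\varphi(Z)/q(Z)$, where $\bar\varphi(z)=\frac12(\varphi(z-v)+\varphi(z+v))$ is the density of $Z$. Thus
\[
J\le\Big(\sup_k\frac k{\Gamma'_k}\Big)\Big(\sup_k\frac{\Gamma_k}k\Big)\,i^*\,\frac{\bar\varphi(Z)}{q(Z)} .
\]
Both suprema have a finite logarithmic moment, by Chernoff bounds and a union bound over $k$. By convexity of relative entropy,
\[
\E\log\frac{\bar\varphi(Z)}{q(Z)}\le\frac n2\log\Big(1+\frac{R^2}n\Big)\le\cI+\frac12\log(1+R^2).
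\]
So $\E\log J\le\cI+O(\log(2+R))$. The message has length at most $\log J+2\log(1+\log J)+O(1)$. Jensen's inequality and $\cI\le R^2/2$ finish the proof.
\end{proof}

\section{Removal and Sample-Level Results}\label{sec:other}

Under replacement, only antipodal pairs attain the sensitivity, and each input lies in at most one such pair. Under the other two relations, the extremal pairs link many inputs together. This section shows how those links force long messages.

\subsection{Impossibility under Sample-Level Privacy}

Write $P(m|x,S)$ for the encoder's probabilities, and $y_m=y_m(S)$ for the vector decoded from $m$.

\begin{lemma}\label{lem:rigid}
Suppose that an exact quantizer has $D_\alpha(V_x\|V_{x'})\le\alpha\|x-x'\|^2/2$ for some $\alpha\in(1,\infty)$. Then almost surely, for all $m$,
\begin{equation}\label{eq:rigid}
P(m|x,S)=P(m|x',S)\,\frac{\varphi(y_m-x)}{\varphi(y_m-x')} .
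\end{equation}
\end{lemma}

\begin{proof}
The ratio $L=dV_x/dV_{x'}$ exists. Under $V_{x'}$, exactness gives $\E[L|Y]=\varphi(Y-x)/\varphi(Y-x')$. The hypothesis states that $\E L^\alpha\le\E(\E[L|Y])^\alpha<\infty$. By strict convexity, $L=\E[L|Y]$.
\end{proof}

For an input $x_0$, let $\nu_{x_0}=\sum_mP(m|x_0,S)\delta_{y_m}$ be the law of the output given the seed. This random measure is purely atomic and has mean $N(x_0,I_d)$. In particular, its Laplace transform is almost surely an entire function on $\mathbb C^d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $x_0=\frac\Delta2e_1$. For unit vectors $e,e'$ near $e_1$, the points $x'=x_0-\Delta e'$ and $x=x'+\Delta e$ lie in the ball, since $\Delta/2<R$. Both $(x',x_0)$ and $(x,x')$ are at distance $\Delta$. Applying Lemma~\ref{lem:rigid} twice shows that \eqref{eq:rigid} holds for the pair $(x,x_0)$.

For $d\ge2$, the map $(e,e')\mapsto e-e'$ has rank $d$ when $e\ne\pm e'$. So these points $x$ fill an open set. Sum \eqref{eq:rigid} over $m$ for a countable dense family of them. Almost surely, the Laplace transforms of $\nu_{x_0}$ and $N(x_0,I_d)$ then agree on an open set, and hence everywhere. This is impossible for an atomic measure.
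\end{proof}

\subsection{A Linear Lower Bound under Removal}

Here Lemma~\ref{lem:rigid} determines the Laplace transform of $\nu_0$ only on a sphere. We bound the atoms with a test function, in the spirit of the bounds for spherical designs in \cite{dgs}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
First assume that $d\ge12$ and $R\le A\triangleq\sqrt d/8$. By Lemma~\ref{lem:rigid} and continuity, almost surely
\begin{equation}\label{eq:cub}
\int e^{\ip xy}\,\nu_0(dy)=e^{R^2/2}\quad\text{for all }\|x\|=R .
\end{equation}
Take $x=R(\cos\phi)e+R(\sin\phi)e'$ with $e,e'$ orthonormal. The left side is entire in $\phi$, so the identity also holds for imaginary $\phi$. In particular, it holds at $x=Ae+\mathrm iA'e'$, where $A'=\sqrt{A^2-R^2}$. Averaging over unit vectors $e'\perp e$ gives
\begin{equation}\label{eq:test}
\int e^{A\ip ey}\,\Psi(A'\|y^\perp\|)\,\nu_0(dy)=e^{R^2/2}
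\end{equation}
for every $e$, where $y^\perp=y-\ip eye$. Here $\Psi(t)=\Gamma(k+1)(2/t)^kJ_k(t)$, with $k=(d-3)/2$, is the characteristic function of the uniform law on the sphere in $\R^{d-1}$.

We have $\Psi(0)=1$ and $|\Psi|\le1$. The first positive zero of the Bessel function $J_k$ exceeds $k$ \cite[Sec.~15.3]{watson}. Since $3A\sqrt d\le k$, the integrand in \eqref{eq:test} is nonnegative for $\|y\|\le3\sqrt d$. Choosing $e$ in the direction of $y_m$ yields
\[
P(m|0,S)\,e^{A\|y_m\|}\le e^{A^2/2}+\Xi ,
\]
where $\Xi=\int_{\|y\|>3\sqrt d}e^{A\|y\|}\nu_0(dy)$. For $Y\sim\gamma$, Gaussian concentration gives
\[
\E\,\Xi\le e^{-3A\sqrt d}\,\E e^{2A\|Y\|}\le e^{-A\sqrt d+2A^2}\le1 .
\]
By Jensen's inequality and $\E\|Y\|\ge\sqrt{d-1}$, the expected length at input $0$ is at least
\begin{equation}\label{eq:linear}
H(M|S)\ge A\,\E\|Y\|-\log(e^{A^2/2}+1)\ge\frac d9-1 .
\end{equation}

If $R\le\sqrt d/8$, then $\cI=O(d)$, and we use \eqref{eq:linear}. If $R>\sqrt d/8$, then $\cI=\Omega(d)$, and we use Lemma~\ref{lem:cap}. For all $d$ and $R$, the cost is therefore at least $\Omega(d+\cI)-O(1)$. It is also at least $\log2$, which absorbs the additive constant.
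\end{proof}

Note that \eqref{eq:linear} holds however small $R$ is, although the information bound $\cI$ then tends to zero.

\subsection{A Matching Quantizer under Removal}

It remains to build an atomic measure that satisfies \eqref{eq:cub} exactly and is Gaussian on average. We discretize part of the mass, smooth the resulting error, and return that error to the remaining mass. The iteration is reminiscent of the discretization of harmonic functions by Lyons and Sullivan \cite{ls}. Each step uses a decomposition into finitely supported measures, as was done for quantum measurements in \cite{cds}.

Let $\mathcal V=\{v\in\R^n:\|v\|=R\}\cup\{0\}$ and $r_v(y)=e^{\ip vy-\|v\|^2/2}$.

\begin{lemma}\label{lem:cubature}
There are random nonnegative measures $\nu^{(0)},\nu^{(1)},\dots$ on $\R^n$ with $\E\sum_j\nu^{(j)}=\gamma$ such that, almost surely, for all $v\in\mathcal V$ and $j\ge0$,
\[
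\sum_i\int r_v\,d\nu^{(i)}=1,\qquad\int r_v\,d\nu^{(j)}\le9\cdot2^{-j}.
\]
Moreover, $\nu^{(j)}$ is supported on at most $e^{O(d+\cI+j)}$ points.
\end{lemma}

\begin{proof}
We use the following fact. Let $\mu$ be a finite measure on a compact ball, and fix $L$ continuous functions, one of which is the constant $1$. Then $\mu$ is the mean of a random measure on at most $L$ points that has the same $L$ integrals. Indeed, the nonnegative measures with these integrals form a compact convex metrizable set. Its extreme points are supported on at most $L$ points, since a measure that charges $L+1$ disjoint sets can be perturbed in two opposite directions. Choquet's theorem \cite{phelps} then applies. The admissible laws of the random measure form a compact set whose graph in $\mu$ is closed, so one can be chosen measurably in $\mu$.

Let $\mathbb B_j$ be the closed ball of radius $t_j=\sqrt n+R+2\sqrt j$, and let $k_j=\lceil n/2+12t_j^2+2j+3\rceil$. Define
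\[
\mathsf g(z)=e^{-R^2/4}\pi^{-n/2}e^{-\|z\|^2},
\]
so that $\int e^{\ip vz}\mathsf g(z)\,dz=1$ whenever $\|v\|=R$. We identify densities with measures, and start from $\rho_0=\varphi$.

Given $\rho_j$, let $\mu_j=\frac12\rho_j\one_{\mathbb B_j}$. Use the fact above to draw $\nu^{(j)}$ on $\mathbb B_j$ with conditional mean $\mu_j$. We match the total mass, and the integral of $e^{-\|y\|^2}$ times each monomial of degree below $k_j$. Then set
\begin{equation}\label{eq:feedback}
\rho_{j+1}=\rho_j-\mu_j+(\mu_j-\nu^{(j)})*\mathsf g .
\end{equation}
The number of atoms is at most $(e(1+k_j/n))^n=e^{O(d+\cI+j)}$.

We check by induction that $4^{-j}\varphi\le\rho_j\le(2-4^{-j})\varphi$, so that the construction can continue. Under this hypothesis, $\mu_j$ and $\nu^{(j)}$ have mass at most one. We have
\[
\frac{\mathsf g(z-y)}{\varphi(z)}=e^{-R^2/4}\,2^{n/2}e^{-\|z\|^2/2}\,e^{-\|y\|^2}e^{2\ip zy}.
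\]
Expand $e^{2\ip zy}$ in its Taylor series. The terms of degree below $k_j$ integrate to zero against $e^{-\|y\|^2}(\mu_j-\nu^{(j)})$. On $\mathbb B_j$, the remainder is at most $2^{-k_j}e^{4t_j\|z\|}$ in absolute value. Maximizing over $z$ gives
\begin{equation}\label{eq:small}
|(\mu_j-\nu^{(j)})*\mathsf g|\le2^{1+n/2-k_j}e^{8t_j^2}\varphi\le4^{-j-1}\varphi .
\end{equation}
Together with $0\le\mu_j\le\rho_j/2$, this completes the induction.

Fix $v\in\mathcal V$ and let $m_j=\int r_v\rho_j$, so that $m_0=1$. Convolution with $\mathsf g$ does not change the integral of $r_v$ against $\mu_j-\nu^{(j)}$. For $\|v\|=R$ this follows from the normalization of $\mathsf g$, and for $v=0$ both integrals vanish. Hence \eqref{eq:feedback} gives
\[
m_j-m_{j+1}=\int r_v\,d\nu^{(j)} .
\]
By Gaussian concentration, $N(v,I_n)$ has mass at most $e^{-2j}$ outside $\mathbb B_j$. So \eqref{eq:feedback} and \eqref{eq:small} give $m_{j+1}\le m_j/2+2\cdot4^{-j}$, and therefore $m_j\le9\cdot2^{-j}$. Both almost sure claims follow.

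Finally, the last term of \eqref{eq:feedback} has mean zero, so $\E\nu^{(j)}=\E\rho_j-\E\rho_{j+1}$. The mass of $\rho_j$ tends to zero, and summing over $j$ gives $\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Let the seed be the sequence in Lemma~\ref{lem:cubature}. Map $x=0$ to $v=0$, and lift every other $x$ to the sphere as in Alg.~\ref{alg:main}. The encoder chooses a stage $j$ and an atom $y$ of $\nu^{(j)}$ with probability $\nu^{(j)}(\{y\})\,r_v(y)$. It sends $j$ in unary, followed by the index of the atom. The decoder sets $\tilde Y=y$ and keeps the first $d$ coordinates. Stage $j$ has probability at most $9\cdot2^{-j}$, so the cost is $O(d+\cI)$.

At $v=0$ we have $\tilde Y\sim\gamma$. At any other $v$, the view has density $r_v(\tilde Y)$ with respect to the view at $0$. Hence $\tilde Y\sim N(v,I_n)$, and the law of the view given $\tilde Y$ does not depend on $v$. The view is thus a post-processing of $N(v,I_n)$, so $V_x$ and $V_0$ are $R$-close.
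\end{proof}

This quantizer is also lossless for replacement, since $\mathcal V$ has diameter $2R$. For updates normalized to $\|x\|=R$, the server's whole view can even be generated from the decoded vector alone.

\section{Conclusions}\label{sec:concl}

We determined when the Gaussian mechanism can be quantized with no change to its output law or its privacy curve. Under client replacement, this is possible at the rate needed without privacy, up to a term that does not depend on the dimension. Under removal, the optimal cost has order $d+\cI$, and under sample-level privacy no number of bits suffices for $d\ge2$.

The results are information-theoretic. They assume an unlimited seed, drawn honestly and independently of the update. The absolute constants are large, and we make no claim about running time. The last two converses concern exactly zero loss and do not rule out small losses at lower cost. An efficient version of Alg.~\ref{alg:main} and the leading constant under removal remain open.

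\end{document}
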